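# Sharp Black-Box Rates for Primal Tracks and Proximal Points of Some Non-Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

Mifflin and Sagastizábal gave conditions under which the proximal points of a nonconvex function lie on a smooth primal track. We determine how fast these objects can be approximated from $k$ black-box calls under the same conditions, when $m=\dim\mathcal V\ge2$. For continuous functions every method can be arbitrarily slow. For Hölder functions of exponent $\theta\in(0,1)$, put $a=\theta/((m-1)(1-\theta))$ and $b=\theta(a+1/m)<a$. The optimal local rate is $k^{-a}$ for the distance to the track and $k^{-b}$ for the proximal objective value. When $\dim\mathcal U\ge1$, it is $k^{-b/2}$ for the proximal point and its dual track subgradient. A deterministic method that is given some local data attains these rates from function values alone. The lower bounds hold for infinitely many $k$ on a single function, even for randomized methods that see all derivatives.

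AMS Subject Classification. Primary: 90C60, 49J52; Secondary: 90C26, 65K10

KEY WORDS: proximal point, $\mathcal{VU}$-decomposition, prox-regularity, oracle complexity.

## 1 Introduction

Suppose that a nonsmooth function $f$ on $\mathbb R^n$ is known only through a black box. Near a minimizer $\bar x$, the $\mathcal{VU}$-theory of [8] splits the space into a subspace $\mathcal V$, along which $f$ has a kink, and its orthogonal complement $\mathcal U$. For well structured functions the kinks form a manifold $\mathcal M$ tangent to $\mathcal U$, called the *primal track*, on which $f$ is smooth; see also [9]. A $\mathcal{VU}$-method alternates a $\mathcal V$-step, which returns to the track, with a Newton step along it.

For convex functions, proximal points lie on the track [12], and this fact underlies the algorithm of [14]. In [13, Thm. 5.3] Mifflin and Sagastizábal extended it to prox-regular functions with a strongly transversal primal-dual gradient (`pdg`) structure, using the identification theorem of [3]. They proposed replacing $\mathcal V$-steps by proximal steps, to be approximated from a black box together with the corresponding shortest subgradients, which form the *dual track*.

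If $f$ is also Lipschitz near $\bar x$, then $\partial f(\bar x)$ is compact and prox-regularity makes the proximal subproblem locally convex. Cutting-plane methods can then solve it at a linear rate. Bundle methods for such lower-$C^2$, or weakly convex, functions are given in [4] and [10]. The theorem in [13], however, needs no Lipschitz condition. For example, it covers
$$f(u,v)=\tfrac12|u|^2+\sum_{i=1}^m|v_i|^\theta,\qquad 0<\theta<1,$$
whose track is $\{v=0\}$.

We show how far the proposal can be carried in this generality. Let $m=\dim\mathcal V\ge2$. For continuous functions no rate of convergence is possible. For $\theta$-Hölder functions, set
$$a:=\frac{\theta}{(m-1)(1-\theta)},\qquad b:=\theta\Big(a+\frac1m\Big).\tag{1}$$
Then $a-b=\theta/(m(m-1))>0$, and the optimal local rates after $k$ calls are as follows.

| Error | Rate | Case $m=2$, $\theta=1/2$ |
|---|---|---|
| distance to the primal track | $k^{-a}$ | $k^{-1}$ |
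| gap in the proximal objective | $k^{-b}$ | $k^{-3/4}$ |
| distance to the proximal point, or to its dual track subgradient, if $\dim\mathcal U\ge1$ | $k^{-b/2}$ | $k^{-3/8}$ |

Optimal means that the rate is attained up to a constant and cannot be improved by any prescribed factor tending to zero. Thus, when $\mathcal U\neq\{0\}$, a proximal point is polynomially more expensive than the $\mathcal V$-step that it replaces. The hard functions are prox-regular at every point, are $C^\infty$ off an affine track, and have just one stationary point.

The closest lower bounds that we know are those of Kornowski and Shamir [7] and of Kornowski, Padmanabhan and Shamir [6]. They concern Lipschitz functions at a fixed accuracy and are exponential in the dimension. They do not give rates of convergence in a fixed dimension. We borrow their idea of a channel that leaves an apparent minimizer in a random direction. Our channel is arbitrarily thin, ends in a wider chamber at a random distance, and is repeated at infinitely many scales.

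Hiding a narrow well is classical [15], and revealing one random direction per call is a standard device; see [2]. Our upper bound searches on separating hypersurfaces, an idea used on graphs in [11] and for smooth functions in [1], [5]. We know of no earlier black-box rates for the non-Lipschitz class considered here.

Section 2 lists the assumptions and defines the methods. Section 3 proves the upper bounds. The channel is built in Section 4 and is used in Section 5 to prove the lower bounds.

Notation follows [16]. In particular, $\partial f$ and $\partial^\infty f$ are the limiting and horizon subdifferentials. Norms are Euclidean, $B(c,r)$ is a closed ball, and $P_W$ is the orthogonal projection onto $W$.

## 2 Function structure and black-box methods

### 2.1 Assumptions

A `pdg` structure [13, Sec. 2.1] represents the Clarke subgradients of $f$ as combinations of gradients of finitely many $C^2$ functions, with multipliers in a fixed closed convex set $\Delta$. Strong transversality is a linear independence condition on these gradients. We use the general definition only through the consequences listed below.

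Our examples belong to the following special case. Near $\bar x\in\mathcal M$, the set $\mathcal M$ is the zero set of $C^2$ functions $\varphi_1,\dots,\varphi_m$ with independent gradients. On $\mathcal M$, the function $f$ equals a $C^2$ function $f_0$, and its Clarke subdifferential is $\nabla f_0+\operatorname{span}\{\nabla\varphi_i\}$. This is a strongly transversal `pdg` structure with $\Delta=\{1\}\times\mathbb R^m$.

Recall that a continuous $f$ is *prox-regular* at $\bar x$ if for each $\bar g\in\partial f(\bar x)$ there is a constant $c$ such that
$$f(z')\ge f(z)+\langle g,z'-z\rangle-c|z'-z|^2$$
for all $z,z'$ near $\bar x$ and all $g\in\partial f(z)$ near $\bar g$. Our standing assumption consists of continuity and the hypotheses of [13, Thm. 5.3].

**(H)** The function $f:\mathbb R^n\to\mathbb R$ is continuous and bounded below by a quadratic. It has a strongly transversal `pdg` structure at $\bar x$, with track $\mathcal M$. It is subdifferentially regular on $\mathcal M$ near $\bar x$ and prox-regular at $\bar x$, and $0\in\operatorname{ri}\partial f(\bar x)$.

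Here $\mathcal V=\operatorname{span}\partial f(\bar x)$, $\mathcal U=\mathcal V^\perp$ and $m=\dim\mathcal V$. Given a center $x$ and $\mu>0$, let
$$F(z):=f(z)+\tfrac\mu2|z-x|^2,\qquad p_\mu(x):=\operatorname{argmin}F.$$
Under (H), the following facts are proved in [13].

* **(P1)** Near $\bar x$, the set $\mathcal M$ is a $C^2$ manifold on which $f$ is $C^2$. Its tangent space at $\bar x$ is $\mathcal U$ (Theorem 3.1 there).
* **(P2)** If $z_i\to\bar x$ and $\operatorname{dist}(0,\partial f(z_i))\to0$, then $z_i\in\mathcal M$ for large $i$ (Lemma 5.1).
* **(P3)** For large $\mu$, the mapping $p_\mu$ is single valued and Lipschitz near $\bar x$, fixes $\bar x$, and takes values in $\mathcal M$. Also $\mu(x-p_\mu(x))\in\partial f(p_\mu(x))$ (Lemma 5.2 and Theorem 5.3).
* **(P4)** For $p\in\mathcal M$ near $\bar x$, the shortest vector $\gamma(p)$ in $\partial f(p)$ is the projection of any subgradient at $p$ onto the tangent space of $\mathcal M$ at $p$ (Theorem 4.1(ii) and Corollary 4.3).

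The vector $\gamma(p)$ is the dual track subgradient at $p$.

### 2.2 Methods and errors

A *method* chooses each query point as a measurable function of the earlier answers and of a random seed. After $k$ calls it reports, in the same way, a point $z_k$ and a vector $g_k$. With $p=p_\mu(x)$, its errors are
$$E^1_k:=\operatorname{dist}(z_k,\mathcal M),\qquad E^2_k:=F(z_k)-F(p),$$
$$E^3_k:=|z_k-p|,\qquad E^4_k:=|g_k-\gamma(p)|.$$
If $\mathcal U=\{0\}$, then locally $\mathcal M=\{p\}$ and $\gamma(p)=0$, so only the first two errors matter.

For the upper bounds, the black box returns only function values. For the lower bounds, it may also return the whole subdifferential, and derivatives of every order wherever $f$ is smooth.

## 3 Upper bounds for Hölder `pdg`-structured functions

Let $W$ be any subspace complementary to $\mathcal U$. Some coordinate subspace will do, so $\mathcal V$ need not be known. Write points as $(y,w)\in W^\perp\times W$, with $\bar x=(\bar y,\bar w)$. By (P1), $\mathcal M$ is locally the graph of a $C^2$ function $w=\psi(y)$.

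We first show that slices parallel to $W$ have no stationary points off the track.

**Lemma 3.1.** *Assume* (H)*, with $m\ge1$, and fix $\mu>0$. There are $\eta,R>0$, a closed ball $\Omega$ about $\bar w$ of radius greater than $3R$, and a ball $Y$ about $\bar y$, such that for all $y\in Y$ and all $x$ near $\bar x$:*

(i) *$|\psi(y)-\bar w|\le R/2$;*

(ii) *every subgradient of $F(y,\cdot)$ at a point of $\Omega\setminus\{\psi(y)\}$ has norm at least $\eta$;*

(iii) *the minimum of $F(y,\cdot)$ on the boundary of $\Omega$ exceeds its maximum on $B(\bar w,3R)$.*

*In particular, $\psi(y)$ minimizes $F(y,\cdot)$ on $\Omega$.*

**Proof.** By regularity, $\partial^\infty f(\bar x)$ is the recession cone of $\partial f(\bar x)$ [16, Cor. 8.11]. Hence both sets lie in $\mathcal V$, and $\mathcal V\cap W^\perp=\{0\}$. The normal cone mapping of $\operatorname{epi}f$ has closed graph and $f$ is continuous, so $\partial^\infty f(z)\cap W^\perp=\{0\}$ for all $z$ near $\bar x$. By [16, Cor. 10.11], every subgradient of the slice of $f$ at such a point belongs to $P_W\partial f(z)$.

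Suppose that $z_i\to\bar x$, $g_i\in\partial f(z_i)$ and $P_Wg_i\to0$. If the $g_i$ were unbounded, then $g_i/|g_i|$ would cluster at a unit vector of $\partial^\infty f(\bar x)\cap W^\perp$. So they are bounded, and their cluster points lie in $\partial f(\bar x)\cap W^\perp=\{0\}$. By (P2), $z_i\in\mathcal M$ for large $i$.

Consequently, near $\bar x$ and off $\mathcal M$, the subgradients of the slices of $f$ have norm at least some $2\eta>0$. Item (ii) follows once the neighborhoods are so small that $\mu|z-x|\le\eta$.

All subgradients at $\bar x$ are regular, and they include the vertices of a simplex surrounding $0$ in $\mathcal V$. Therefore
$$f(\bar x+d)\ge f(\bar x)+c|P_{\mathcal V}d|-o(|d|)$$
for some $c>0$. Since $P_{\mathcal V}$ is injective on $W$, the point $\bar w$ is a strict local minimizer of $f(\bar y,\cdot)$. Choose $\Omega$, and then $R$, so that (iii) holds for $y=\bar y$ and $x=\bar x$. Continuity gives (i) and (iii) for nearby $y$ and $x$.

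Finally, a minimizer on $\Omega$ is interior by (iii), so it equals $\psi(y)$ by (ii). □

The next result is an approximate $\mathcal V$-step. It locates the track by sampling spheres only, which accounts for the factor $m-1$ in (1).

**Proposition 3.2.** *In Lemma 3.1, suppose that $m\ge2$ and that each $F(y,\cdot)$ is $\theta$-Hölder on $\Omega$ with constant $H$, where $0<\theta<1$. Given $y\in Y$, a point within $R$ of $\psi(y)$, and $N\ge1$, one can find with $O(N)$ function values a point $w$ such that*
$$|w-\psi(y)|\le N^{-a},\qquad 0\le F(y,w)-F(y,\psi(y))\le N^{-b}.$$
*The implied constant depends only on $m,\theta,\eta,R,H$.*

**Proof.** Put $G=F(y,\cdot)$ and $w^*=\psi(y)$. Suppose that we know $w_0$ with $|w_0-w^*|\le r\le R$. We show how to halve $r$.

Let $s=r/6$. Cover $B(w_0,r)$ by at most $13^m$ open balls of radius $s$ with centers in it. On the boundary of each, evaluate $G$ on a net of mesh $h$, where $Hh^\theta=\eta s/2$. All these spheres lie in $B(\bar w,3R)$. The number of evaluations is
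$$O\big((1+r/h)^{m-1}\big)=O(r^{-1/a}).$$
Let $w_1$ be a sampled point of least value. We claim that $|w_1-w^*|\le3s=r/2$.

Let $O$ be a ball of the cover that contains $w^*$. The claim is clear if $w_1\in O$. Otherwise, let $w'$ minimize $G+\frac\eta2|\cdot-w_1|$ on $\Omega\setminus O$. Then
$$G(w')+\tfrac\eta2|w'-w_1|\le G(w_1).\tag{2}$$
By Lemma 3.1(iii), $w'$ is not on the boundary of $\Omega$. It is not interior to $\Omega\setminus O$ either, since $G$ would then have a subgradient of norm at most $\eta/2$ at $w'\ne w^*$. So $w'$ lies on the boundary of $O$, within $h$ of a sampled point, and $G(w')\ge G(w_1)-\eta s/2$. Now (2) gives $|w'-w_1|\le s$. Since $|w'-w^*|\le2s$, the claim follows.

The costs of successive halvings grow geometrically. Thus, for any fixed small $c>0$, we can confine $w^*$ to a known ball of radius $cN^{-a}$ with $O(N)$ calls. Use another $O(N)$ calls on a net in this ball of mesh $cN^{-a-1/m}$, and let $w$ be the best net point. Then
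$$|w-w^*|\le2cN^{-a},\qquad 0\le G(w)-G(w^*)\le Hc^\theta N^{-b}.$$
Taking $c$ small enough completes the proof. □

**Theorem 3.3.** *Assume* (H)*, with $m\ge2$, and let $f$ be $\theta$-Hölder near $\bar x$, where $0<\theta<1$. For every large $\mu$ and all $x$ close enough to $\bar x$, a deterministic method using only function values achieves*
$$E^1_k=O(k^{-a}),\qquad E^2_k=O(k^{-b}),\qquad E^3_k+E^4_k=O(k^{-b/2}).$$
*The method is given $x,\mu,W,\theta$, the constants $\eta,R,H$ above, and the constants $L_0,L_1,t_0$ chosen in the proof.*

**Proof.** The $W$-component of $x$ serves as the starting point in Proposition 3.2. If $\mathcal U=\{0\}$, apply that proposition with $N=1,2,4,\dots$ and report $g_k=0$.

Otherwise, let $\phi(y)=F(y,\psi(y))$, which is $C^2$ by (P1). For $x=\bar x$, the proximal term contributes at least $\mu I$ to $\nabla^2\phi(\bar y)$. So, for large $\mu$, small $Y$ and $x$ near $\bar x$, there are positive constants with
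$$L_0I\preceq\nabla^2\phi\preceq L_1I\quad\text{on }Y.$$
Choose $t_0>0$ with $B(\bar y,4t_0)\subset Y$. By (P3), $p=(y^*,\psi(y^*))$, where $y^*$ minimizes $\phi$. For $x$ near $\bar x$, both $y^*$ and the $W^\perp$-component of $x$ lie within $t_0/2$ of $\bar y$.

The method works in rounds $t=t_0,t_0/2,\dots$. Each round starts with a point $y'$ such that $|y'-y^*|\le t$. Take a net in $B(y',t)$ of mesh $t\sqrt{L_0/(8L_1)}$, with a number of points bounded independently of $t$. Apply Proposition 3.2 at each net point, with
$$N=\lceil(L_0t^2/16)^{-1/b}\rceil.$$
Let $z=(y'',w'')$ be the resulting point with the least value of $F$. Some net point has $\phi$-value at most $F(p)+L_0t^2/16$, so
$$\phi(y'')\le F(z)\le F(p)+L_0t^2/8.$$
Strong convexity gives $|y''-y^*|\le t/2$, and $y''$ starts the next round. Moreover,
$$\operatorname{dist}(z,\mathcal M)\le|w''-\psi(y'')|=O(t^{2a/b}).$$
Since $a>b$, it follows that $|z-p|=O(t)$.

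To estimate $\gamma(p)$, also apply the proposition at the points $y''+te_i$, where the $e_i$ form an orthonormal basis of $W^\perp$. Forward differences give the Jacobian of $\psi$ at $y^*$ with error $O(t+t^{2a/b-1})=O(t)$. Project $\mu(x-z)$ onto the graph of this approximate Jacobian. By (P3) and (P4), the result is within $O(t)$ of $\gamma(p)$.

All rounds up to round $t$ together cost $O(t^{-2/b})$ calls. Reporting the output of the last completed round gives the stated rates. □

## 4 A hidden channel

This section modifies the cone $|v|$ on $\mathbb R^m$, $m\ge2$. The modification moves the minimizer a distance at least one, creates no other stationary point, and is hard to detect with $K$ calls.

Fix an integer $K\ge2$ and put
$$\kappa=200K^{1/(m-1)},\qquad\rho=\frac{K^{-1/m}}{200},\qquad \tau_i=\frac{\exp(-4i)}5,\qquad\delta=\frac{\tau_K}{15}.\tag{3}$$
Then $1/\kappa\le\rho\le1/200$ and $\delta<1/100$. The channel will have width of order $1/\kappa$, and its final chamber will have radius of order $\rho$.

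### 4.1 A straight channel

Fix a unit vector $e$ and a length $\ell\in[1,2]$. Write $v=te+s\nu$, where $s\ge0$ and $\nu\perp e$ is a unit vector. Choose $C^\infty$ functions of one variable as follows:

* $\sigma=\sigma_\delta$ is convex and equals $\max\{\cdot,0\}$ outside $(-\delta,\delta)$;
* $\zeta$ is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, with $0\le\zeta'\le5$;
* $\omega(t)=\rho$ for $|t-\ell|\le\rho$ and $\omega(t)=0$ for $|t-\ell|\ge4\rho$, with $0\le\omega\le\rho$ and $|\omega'|\le\frac12$. We take $\omega$ to be a fixed function of $t-\ell$.

Define
$$\begin{aligned}
\Phi(v)&=2|t-\ell|-2\ell+2\zeta(t)\big(|v-\ell e|-|t-\ell|\big),\\
A(v)&=\kappa(s-\omega(t))-t-10\delta,\\
D(v)&=|v|+4\delta-\Phi(v)-\sigma(A(v)),\\
C(v)&=|v|-\sigma(D(v)).
\end{aligned}$$
Thus $C$ is a smoothed minimum of the cone and of a function with floor $\Phi-4\delta$ and walls $\sigma(A)$. It equals $|v|$ outside the closed set $T:=\{D\ge-\delta\}$.

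**Lemma 4.1.** *The function $C$ has the following properties.*

(i) *On $T$ we have $|v|<9$ and $\kappa(s-\omega(t))\le4|v|+15\delta$. Everywhere, $0\le|v|-C(v)\le14$.*

(ii) *$B(\ell e,\rho)\subset T$, and $C(v)=2|v-\ell e|-2\ell-4\delta$ on this ball.*

(iii) *On $B(0,\frac14)$, the function $C$ does not depend on $\ell$.*

(iv) *Off $\ell e$, the function $C$ is $C^\infty$ and $\frac1{10}\le|\nabla C|\le3\kappa$.*

**Proof.** We have
$$-2t\le2|t-\ell|-2\ell\le\Phi\le2|t-\ell|-2\ell+2s.\tag{4}$$
On $T$ it follows that
$$\max\{A,0\}\le\sigma(A)\le|v|+5\delta-\Phi\le|v|+2t+5\delta.\tag{5}$$
This gives the bound on $s$ in (i), and hence $s\le0.01+0.02|v|$. By (4) and (5),
$$2|v|-2s-8\le\Phi\le|v|+5\delta,$$
so $|v|<9$. On $T$ we then have $D\le|v|+4\delta+2\ell<14$, which completes (i).

On $B(\ell e,\rho)$ we have $s\le\omega(t)$, $A<-\delta$ and $D>\delta$. This gives (ii). For $t\le\frac14$ we have $\Phi=-2t$ and $\omega=0$, which gives (iii).

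For smoothness, only points of $T$ on the axis $s=0$ need attention. There (5) forces $t\ge-5\delta$. Hence $A\le-5\delta$, and $\sigma(A)$ vanishes nearby. At the origin $D=4\delta$, so $C=-2t-4\delta$ nearby. Thus $\ell e$ is the only singular point.

It remains to bound the gradient on $T$. With $\alpha=\sigma'(D)$ and $\beta=\sigma'(A)$, both in $[0,1]$,
$$\nabla C=(1-\alpha)\frac v{|v|}+\alpha\nabla\Phi+\alpha\beta\nabla A,\qquad \nabla A=\kappa\nu-(\kappa\omega'(t)+1)e.$$
Terms with a zero coefficient are omitted where undefined, and $\nu$ is arbitrary on the axis. Note that $|\nabla A|\le2\kappa$ and $\langle\nabla A,\nu\pm e\rangle\ge0$.

Outside the slab $\frac14\le t\le\frac12$ we have $|\nabla\Phi|=2$. Inside it, (i) gives $s<0.02$, and $\ell-t\ge\frac12$ gives
$$|\nabla\Phi+2e|\le2(5s^2+2s)<0.1.$$
So $1.9\le|\nabla\Phi|\le2.1$ on $T$, and $|\nabla C|\le3\kappa$.

If $t\le0$, both $v/|v|$ and $\nabla\Phi$ have inner product at least $1$ with $\nu-e$. If $t\ge\ell$, the same holds with $\nu+e$. In either case $|\nabla C|\ge1/\sqrt2$.

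Now let $0<t<\ell$. The vectors $v/|v|$ and $\nabla\Phi$ have nonnegative $\nu$-components, so $|\nabla C|\ge\alpha\beta\kappa$. We may therefore assume that $\alpha\beta\kappa<0.1$, and then $|\alpha\beta\nabla A|<0.2$. There are three cases.

* If $\alpha=1$, then $|\nabla C|\ge1.7$.
* If $\beta=1$, then $\alpha<0.001$ and $|\nabla C|\ge1-3.1\alpha-0.2>0.7$.
* If $\alpha<1$ and $\beta<1$, then $D<\delta$, $A<\delta$ and $\sigma(A)\le\delta$. By (4), $|v|+2\delta<\Phi\le2s-2t$, so $2s>3t+2\delta$. But $A<\delta$ and $\omega(t)\le t/2$ give $2s<t+(2t+22\delta)/200$. This case is therefore impossible. □

### 4.2 Random twisting

A query at the origin would reveal the direction of a straight channel. We prevent this by rotating the channel independently on $K$ nested shells.

**Lemma 4.2.** *There are a random continuous function $\widetilde C$ on $\mathbb R^m$ and a random point $\xi$, with $1\le|\xi|\le2$, such that:*

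(i) *$|v|-\widetilde C(v)$ takes values in $[0,14]$ and has compact support in $\{|v|<9\}$;*

(ii) *$\widetilde C(v)-2|v-\xi|$ is constant on $B(\xi,\rho)$;*

(iii) *off $\xi$, the function $\widetilde C$ is $C^\infty$ and $\frac1{20}\le|\nabla\widetilde C|\le6\kappa$;*

(iv) *if a method with an independent seed chooses $v_1,\dots,v_K$ successively, seeing the value and all derivatives of $\widetilde C$ at the earlier points, then with probability at least $\frac14$ no $v_i$ lies in $B(\xi,\rho)$ and $|v_K-\xi|\ge1$.*

In (iv), any fixed answer may be given to a query at $\xi$.

**Proof.** Let $\ell$ be uniform on $[1,2]$ and let $Q_0,\dots,Q_K$ be Haar distributed on $SO(m)$, all independent. Choose measurably a skew-symmetric logarithm $S_i$ of $Q_i^\top Q_{i+1}$ with $\|S_i\|\le\pi$. Fix a smooth $\vartheta:[0,4]\to[0,1]$ that is $0$ near $0$ and $1$ near $4$, with $|\vartheta'|\le1/\pi$. Set
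$$Q(r)=Q_i\exp\big(\vartheta(\log(\tau_i/r))S_i\big)\qquad(\tau_{i+1}\le r\le\tau_i),$$
with $Q(r)=Q_0$ for $r\ge\tau_0$ and $Q(r)=Q_K$ for $r\le\tau_K$. This path is smooth, is constant near each $\tau_i$, and satisfies $r\|Q'(r)\|\le1$. Each $Q(r)$ is Haar distributed, because $S_i$ is independent of $Q_i$.

Define
$$\Theta(v)=Q(|v|)^\top v,\qquad\widetilde C=C\circ\Theta,\qquad\xi=\ell Q_0e.$$
The map $\Theta$ is a diffeomorphism that preserves norms. Its Jacobian at $v\neq0$ is $Q^\top(I+wv^\top/|v|)$, where $w=QQ'^\top v$ is orthogonal to $v$ and $|w|\le1$. The inverse of the second factor is $I-wv^\top/|v|$. So the Jacobian and its inverse have norm at most $2$, and (i)–(iii) follow from Lemma 4.1.

For (iv), consider a simulated run. Its $i$th query is answered from $\widetilde C$ if $|v_i|\le\tau_{K-i}$, and from the cone $|\cdot|$ otherwise. By Lemma 4.1(iii) and induction, the simulated point $v_i$ depends only on the seed and on the $Q_j$ with $j>K-i$.

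Call the $i$th query *bad* if $|v_i|>\tau_{K-i}$ and $\Theta(v_i)\in T$. For $r>\tau_{K-i}$, the matrix $Q(r)$ depends only on $Q_0,\dots,Q_{K-i}$. Hence, given $v_i$ with $|v_i|>\tau_{K-i}$, the direction of $\Theta(v_i)$ is uniform, $\ell$ is uniform, and the two are independent.

Let $(t,s)$ be the coordinates of $\Theta(v_i)$. Since $15\delta\le|v_i|$, Lemma 4.1(i) shows that a bad query has $s\le\omega(t)+5|v_i|/\kappa$. There are two possibilities:

* $\omega(t)=0$, in which case $s/|v_i|\le5/\kappa$;
* $\omega(t)\ne0$, in which case $|t-\ell|\le4\rho$ and $s\le46\rho$, so that $s/|v_i|\le50\rho$ and $\big||v_i|-\ell\big|\le50\rho$.

A uniform direction satisfies $s/|v|\le\epsilon$ with probability at most $\epsilon^{m-1}$, because its projection onto $e^\perp$ has a radially increasing density on the unit ball. The probability that some query is bad is therefore at most
$$K\big[(5/\kappa)^{m-1}+100\rho(50\rho)^{m-1}\big]=40^{1-m}+2\cdot4^{-m}<\tfrac14.$$
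If no query is bad, then the simulated run is the true run, and it avoids $B(\xi,\rho)$ by Lemma 4.1(ii).

Finally, the simulated $v_K$ is independent of $\xi$, whose law is symmetric. So $\langle v_K,\xi\rangle\le0$ with probability at least $\frac12$, and this inequality implies $|v_K-\xi|\ge1$. Subtracting the probability of a bad query gives (iv). □

## 5 Lower bounds for primal tracks and proximal points

### 5.1 Nested channels

Fix $n\ge m\ge2$ and $\mu>0$, and write points as $(u,v)\in\mathbb R^{n-m}\times\mathbb R^m$. Let $u^1$ be the first coordinate of $u$. When $n=m$, every term involving $u$ is omitted.

Stage $j$ of the construction has three deterministic parameters: an integer $K_j\ge2$, a length $r_j>0$ and a depth $d_j>0$. Let $\kappa_j,\rho_j$ be given by (3) with $K=K_j$, and put
$$h_j=\rho_jr_j,\qquad\lambda_1=100(1+\mu),\qquad\lambda_{j+1}=d_j/h_j.$$
With $h_0=1$, we require that
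$$r_j\le h_{j-1}/100,\qquad\lambda_{j+1}\ge4\lambda_j,\qquad d_{j+1}\le d_j\le2^{-j}.\tag{6}$$

Take pairs $(\widetilde C_j,\xi_j)$ from Lemma 4.2 with $K=K_j$, and uniform signs $s_j$, all independent. Set $c_1=0$ and $c_{j+1}=c_j+r_j\xi_j$. Starting from $q_1(u)=\frac12|u|^2$, let $t_j$ be the first coordinate of the minimizer of $q_j+\frac\mu2|\cdot|^2$, and define
$$\pi_j(u)=s_j10^{-j}d_j\sin\frac{u^1-t_j}{\sqrt{d_j}},\qquad q_{j+1}=q_j+\pi_j.$$
Then
$$|\pi_j|\le d_j/10,\qquad|\nabla\pi_j|\le10^{-j}\sqrt{d_j},\qquad\|\nabla^2\pi_j\|\le10^{-j}.\tag{7}$$
So the $q_j$, and their limit $q$, are $C^2$ with Hessians between $\frac89I$ and $\frac{10}9I$.

Finally, let $f_1(u,v)=q_1(u)+\lambda_1|v|$. Writing $R_j=|v-c_{j+1}|/h_j$, define
$$f_j^+=f_j+\lambda_jr_j\,\widetilde C_j\Big(\frac{v-c_j}{r_j}\Big)-\lambda_j|v-c_j|,\tag{8}$$
$$f_{j+1}=f_j^+-(\lambda_{j+1}-2\lambda_j)\,h_j\,\sigma_{1/4}\big(\tfrac34-R_j\big)+\big(1-\zeta(R_j)\big)\pi_j(u).\tag{9}$$
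Step (8) inserts a channel, which moves the track. Step (9) digs a well of depth of order $d_j$ in the chamber of that channel. It also places the perturbation $\pi_j$ inside the well, which moves the proximal point along the track.

**Proposition 5.1.** *Under* (6)*, for every outcome of the random choices, $c_j$ converges to a point $\bar v$ and $f_j$ converges uniformly to a continuous function $f$. With $\mathcal M=\mathbb R^{n-m}\times\{\bar v\}$, the following hold.*

(i) *$|\bar v-c_{j+1}|\le h_j/10$, and $f=f_j^+$ wherever $|v-c_{j+1}|>h_j$.*

(ii) *$f$ is $C^\infty$ off $\mathcal M$, and is subdifferentially regular and prox-regular everywhere. It has exactly one stationary point $\bar x$. This point is its global minimizer, $|\bar x|<\frac14$, and* (H) *holds there with track $\mathcal M$ and $\dim\mathcal V=m$.*

(iii) *For every $|x|\le1$, $p_\mu(x)$ is a single point of $\mathcal M$.*

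(iv) *Let $x=0$ and $p=p_\mu(0)=(u_*,\bar v)$. If $|v-c_{j+1}|>h_j$, then $F(u,v)-F(p)\ge d_j/16$.*

(v) *If also $n>m$, then $\gamma(p)=(-\mu u_*,0)$ and*
$$s_j(t_j-u_*^1)\ge e_j:=\frac{10^{-j}\sqrt{d_j}}{2+2\mu}.$$

**Proof.** We first check by induction that
$$f_j(u,v)=q_j(u)+\lambda_j|v-c_j|+\text{const}\qquad\text{for }|v-c_j|\le10r_j.\tag{10}$$
Given (10), Lemma 4.2(ii) shows that $f_j^+(u,\cdot)$ is a cone of slope $2\lambda_j$ on $B(c_{j+1},h_j)$. The second term in (9) increases the radial slope, and makes it $\lambda_{j+1}$ for $R_j\le\frac12$. The last term in (9) changes the radial slope only for $\frac14\le R_j\le\frac12$, and by at most $\lambda_{j+1}/2$, in view of (7). For $R_j\le\frac14$ that term equals $\pi_j$. Since $10r_{j+1}\le h_j/10$, this proves (10) for $j+1$.

The same calculation and Lemma 4.2(iii) show that $f_{j+1}$ is smooth for $v\ne c_{j+1}$, with $|\nabla_vf_{j+1}|\ge\lambda_j/20$ when also $v\in B(c_j,9r_j)$.

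The balls $B(c_j,9r_j)$ are nested and shrink to a point $\bar v$. Stage $j$ changes the function only over the interior of the $j$th ball, and by at most $14\lambda_jr_j+d_j$. These bounds are summable, because $\lambda_{j+1}r_{j+1}\le d_j/100$. This proves convergence and item (i). It also shows that $f$ is $C^\infty$ off $\mathcal M$, where
$$|\nabla_vf|\ge\lambda_1/20,\qquad\text{and}\qquad|\nabla_vf|\to\infty\ \text{ as }v\to\bar v,\text{ uniformly in }u.\tag{11}$$

For (ii), note that $f(u,\cdot)$ is coercive, so by (11) its only minimizer is $\bar v$. By (i), $f(u,\bar v)=q(u)+c$ for a constant $c$. We claim that for each $\Lambda>0$ there is a neighborhood of $\bar v$ on which
$$f(u,v)\ge q(u)+c+\Lambda|v-\bar v|\qquad\text{for all }u.\tag{12}$$
To see this, minimize $f(u,\cdot)+\Lambda|\cdot-v|$ on $B(v,|v-\bar v|)$. If $v$ is near $\bar v$, then $|\nabla_vf|>\Lambda$ in the interior of this ball, so a minimizer $v'$ lies on its boundary. Hence $f(u,v)\ge f(u,v')+\Lambda|v-\bar v|$, which gives (12).

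By (12), the regular subdifferential at $(u,\bar v)$ is $\{\nabla q(u)\}\times\mathbb R^m$. By (7), $\nabla_uf$ exists and is continuous on $\mathbb R^n$, and it is the $u$-component of every regular subgradient. Taking limits gives
$$\partial f(u,\bar v)=\{\nabla q(u)\}\times\mathbb R^m,\qquad\partial^\infty f(u,\bar v)=\{0\}\times\mathbb R^m.\tag{13}$$
Thus $f$ is regular on $\mathcal M$ [16, Cor. 8.11], and $\partial f$ is also its Clarke subdifferential there. This is the special `pdg` structure of Section 2.1, with $f_0=q+c$ and with the coordinates of $v-\bar v$ as the $\varphi_i$.

By (11) and (13), the only stationary point is $\bar x=(\bar u,\bar v)$, where $\bar u$ minimizes $q$. It minimizes $f$, and $0\in\operatorname{ri}\partial f(\bar x)$. Also $|\bar u|\le\frac98|\nabla q(0)|\le\frac18$ and $|\bar v|\le0.09$, so $|\bar x|<\frac14$.

To check prox-regularity, fix a point of $\mathcal M$ and a subgradient $\bar g$ there. By (11), any nearby point $z$ with a subgradient $g$ within distance $1$ of $\bar g$ lies on $\mathcal M$. Convexity of $q$, together with (13) and (12) for $\Lambda=|\bar g|+1$, then gives $f(z')\ge f(z)+\langle g,z'-z\rangle$ for all nearby $z'$. This completes (ii).

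For (iii), let $|x|\le1$. If $|v|\le1$ and $v\ne\bar v$, then $|\nabla_vF|\ge\lambda_1/20-2\mu>0$. If $|v|>1$, then $f=f_1$ nearby and $\nabla_vF$ has a positive radial component. Hence $F$ is minimized on $\mathcal M$, where it is strongly convex.

For (iv), the same observation shows that the minimum of $F(u,\cdot)$ on $\{R_j\ge\frac12\}$ is attained where $R_j=\frac12$. On the annulus $\frac14\le R_j\le\frac12$, its radial slope is at least $\lambda_{j+1}/2-\mu\ge\lambda_{j+1}/4$. Crossing this annulus inward therefore lowers $F$ by at least $\lambda_{j+1}h_j/16=d_j/16$.

For (v), the formula for $\gamma(p)$ follows from (13) and $\nabla q(u_*)+\mu u_*=0$. The function $q+\frac\mu2|\cdot|^2$ is separable. Let $\phi$ be its part depending on $u^1$. The definition of $t_j$, with (6) and (7), gives
$$s_j\phi'(t_j)\ge10^{-j}\sqrt{d_j}-\sum_{i>j}10^{-i}\sqrt{d_i}\ge\tfrac89\,10^{-j}\sqrt{d_j}.$$
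Since $\phi'(u_*^1)=0$ and $0<\phi''\le\frac{10}9+\mu$, the stated inequality follows. □

### 5.2 The lower bounds

It remains to choose the parameters.

**Theorem 5.2.** *Fix $n\ge m\ge2$, $\mu>0$, the center $x=0$, and a positive sequence $\varepsilon_k\to0$. For every randomized method, each statement below holds for some continuous function $f$ with properties* (ii) *and* (iii) *of Proposition 5.1. In particular, $f$ satisfies* (H) *with $\dim\mathcal V=m$. Each inequality holds for infinitely many $k$, with probability one over the seed. Those for $E^3_k$ and $E^4_k$ are asserted when $n>m$.*

(i) *$E^i_k\ge\varepsilon_k$ for $i=1,2,3,4$.*

(ii) *Given $\theta\in(0,1)$, the function $f$ is $\theta$-Hölder on bounded sets, and*
$$E^1_k\ge\varepsilon_kk^{-a},\qquad E^2_k\ge\varepsilon_kk^{-b},\qquad E^3_k\ge\varepsilon_kk^{-b/2},\qquad E^4_k\ge\varepsilon_kk^{-b/2}.$$

**Proof.** First take any parameters satisfying (6), with $K_j$ strictly increasing, and put $k_j=K_j-1$. We show that almost surely each of the inequalities
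$$E^1_{k_j}\ge r_j/2,\qquad E^2_{k_j}\ge d_j/16,\qquad E^3_{k_j}\ge e_j,\qquad E^4_{k_j}\ge\mu e_j\tag{14}$$
holds for infinitely many $j$.

Let $\mathcal F_j$ be the $\sigma$-algebra generated by the seed and the first $j$ stages. Condition on $\mathcal F_{j-1}$, and run the method for $k_j$ calls on $f_j^+$ instead of $f$. Let $(z,g)$ be its report. By (8) and (10), each answer can be computed from one answer about $\widetilde C_j$.

Apply Lemma 4.2(iv) to the rescaled $v$-components of the $k_j$ queries, followed by that of $z$. It gives an event $G_j\in\mathcal F_j$, of conditional probability at least $\frac14$, on which:

* none of these $v$-components lies in $B(c_{j+1},h_j)$;
* the $v$-component of $z$ is at distance at least $r_j$ from $c_{j+1}$.

On $G_j$, Proposition 5.1(i) shows that this run coincides with the run on $f$. Items (i) and (iv) of that proposition then give the first two inequalities in (14).

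Now let $n>m$. The run on $f_j^+$, the event $G_j$ and the number $t_j$ are jointly independent of $s_j$. Therefore each of the events
$$G_j\cap\{s_j(z^1-t_j)\ge0\},\qquad G_j\cap\{s_j(-g^1/\mu-t_j)\ge0\}$$
has conditional probability at least $\frac18$. Both belong to $\mathcal F_j$. By Proposition 5.1(v), they imply the third and fourth inequalities in (14), respectively.

By Lévy's conditional Borel–Cantelli lemma, each of these sequences of events occurs infinitely often, almost surely. By Fubini's theorem, we may fix one outcome of the construction for which this holds for almost every seed.

To prove (i), take $r_j=h_{j-1}/100$ and $d_j=2^{-j}$. The right-hand sides of (14) then do not depend on $K_j$, while $\lambda_{j+1}\to\infty$ as $K_j\to\infty$. Choose $K_j$ so large that (6) holds and $\varepsilon_{k_j}$ is less than each of these right-hand sides.

To prove (ii), define $r_j$ and $d_j$ in terms of $K_j$ by
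$$\lambda_jr_j^{1-\theta}\kappa_j^\theta=2^{-j},\qquad d_j=2^{-j}h_j^\theta.\tag{15}$$
By (1) and (3), the numbers $r_j$, $h_j$, $d_j$ and $e_j$ are positive multiples of
$$K_j^{-a},\qquad K_j^{-a-1/m},\qquad K_j^{-b},\qquad K_j^{-b/2},$$
respectively, with factors that do not depend on $K_j$. Moreover, $\lambda_{j+1}=2^{-j}h_j^{\theta-1}\to\infty$ as $K_j\to\infty$. Since $\varepsilon_k\to0$, we can again choose $K_j$ so large that (6) holds and (14) implies the inequalities in (ii) at $k=k_j$.

It remains to verify the Hölder condition. A function bounded by $M$, with Lipschitz constant $L$, has $\theta$-Hölder constant at most $2M^{1-\theta}L^\theta$. As functions of $v$, the three terms added in (8) and (9) admit the pairs
$$(M,L)=(14\lambda_jr_j,\ 7\lambda_j\kappa_j),\qquad(d_j,\ d_j/h_j),\qquad\big(d_j/10,\ d_j/(2h_j)\big).$$
By (15), their Hölder constants sum to at most $31\cdot2^{-j}$. Thus $f-f_1$ is $\theta$-Hölder in $v$ with constant $31$. By (7), it is Lipschitz in $u$ with constant $\frac19$. Hence $f$ is $\theta$-Hölder on bounded sets. □

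The data given to the method of Theorem 3.3 do not affect the comparison between the two theorems. For all the functions in Theorem 5.2(ii), that method works at $x=0$ with the same data:
$$W=\{0\}\times\mathbb R^m,\qquad\eta=R=t_0=1,\qquad L_0=\mu+\tfrac89,\qquad L_1=\mu+\tfrac{10}9.$$
Its analysis applies with $\Omega=B(\bar v,10)$ and a constant $H$ depending only on $\mu$. So one method attains the rates on the entire hard family, and no method improves them by a prescribed vanishing factor.

## 6 Concluding remarks

The hypotheses of [13, Thm. 5.3] place proximal points on a smooth track, but they do not limit how well a continuous function can hide that track when $\dim\mathcal V\ge2$. This restriction on the dimension is needed. If $m=1$, each sphere in the proof of Proposition 3.2 consists of two points, so the track can be approached at a linear rate under continuity alone.

For Hölder functions, the three exponents have separate sources. A thin channel must cross a sphere around the track, so finding the track is a search in dimension $m-1$. Finding the optimal value requires a further search in dimension $m$, for the bottom of a well. Finally, a change of size $d$ in the values along the track can move the proximal point by nearly $\sqrt d$. This last step uses the fact that the structure functions in [13] are only required to be $C^2$, and we do not claim that $b/2$ is optimal for smoother ones.

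## REFERENCES

[1] S. Bubeck and D. Mikulincer, *How to trap a gradient flow*, in Proceedings of the Conference on Learning Theory, 2020.

[2] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[3] W. Hare and A. Lewis, *Identifying active constraints via partial smoothness and prox-regularity*, Journal of Convex Analysis, 11 (2004), pp. 251–266.

[4] W. Hare and C. Sagastizábal, *Computing proximal points of nonconvex functions*, Math. Program., 116 (2009), pp. 221–258.

[5] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, arXiv:2310.09157, 2023.

[6] G. Kornowski, S. Padmanabhan, and O. Shamir, *On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization*, arXiv:2409.10323, 2024.

[7] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, arXiv:2104.06763, 2021.

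[8] C. Lemaréchal, F. Oustry, and C. Sagastizábal, *The $\mathcal U$-Lagrangian of a convex function*, Trans. Amer. Math. Soc., 352 (2000), pp. 711–729.

[9] A. Lewis, *Active sets, nonsmoothness and sensitivity*, SIAM Journal on Optimization, 13 (2002), pp. 702–725.

[10] J. Liang, R. Monteiro, and H. Zhang, *Proximal bundle methods for hybrid weakly convex composite optimization problems*, arXiv:2303.14896, 2023.

[11] D. Llewellyn, C. Tovey, and M. Trick, *Local optimization on graphs*, Discrete Applied Mathematics, 23 (1989), pp. 157–178.

[12] R. Mifflin and C. Sagastizábal, *Proximal points are on the fast track*, Journal of Convex Analysis, 9 (2002), pp. 563–579.

[13] R. Mifflin and C. Sagastizábal, *$\mathcal{VU}$-smoothness and proximal point results for some nonconvex functions*, Optimization Methods and Software, 19 (2004), pp. 463–478.

[14] R. Mifflin and C. Sagastizábal, *A $\mathcal{VU}$-algorithm for convex minimization*, Math. Program., 104 (2005), pp. 583–608.

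[15] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] R. Rockafellar and R. Wets, *Variational Analysis*, Springer-Verlag, 1998.
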